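# A Short Convergence Proof for Two Inertial Extragradient Algorithms on Hadamard Manifolds, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Ma, Ge and He stated convergence theorems for two inertial viscosity algorithms that seek a common solution of two pseudomonotone variational inequalities and a demicontractive fixed point problem on a Hadamard manifold. We show that both theorems are false as printed, and we give one short proof of corrected versions of both. We assume that the mapping is demiclosed and that the averaging parameters stay away from the ends of their ranges. On flat manifolds nothing more is needed. On the others we require the step-size factor or the initial step sizes to be small. Examples show that none of these additions can simply be dropped. In particular, the unrestricted theorem for the first algorithm fails on every non-flat Hadamard manifold.

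**Mathematics Subject Classification:** 47J25, 47H09, 49J40, 53C20

**Keywords:** convex feasibility problem, pseudomonotone vector field, demicontractive mapping, extragradient method, Hadamard manifold

# 1 Introduction

A convex feasibility problem asks for a point in the intersection of finitely many closed convex sets. We consider the problem of finding

$$x\in\Omega:=Fix(U)\cap VI(M,A)\cap VI(M,B). \tag{1.1}$$

Here $M$ is a Hadamard manifold, $U$ is a demicontractive mapping, $A$ and $B$ are pseudomonotone vector fields, and

$$VI(M,A)=\{x\in M:\langle A(x),\exp_x^{-1}y\rangle\ge0\ \text{ for all } y\in M\}.$$

In Hilbert spaces, Thong and Hieu [1] treated problems of this kind by combining extragradient steps with Moudafi's viscosity method [2], and Tan, Zhou and Li [3] added inertia. Convergence proofs in this area usually end with a subsequence lemma of Maingé [4] or of Saejung and Yotkaew [5]. Aoyama and Kohsaka [6] gave an abstract viscosity theorem for sequences of quasinonexpansive mappings.

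On manifolds, Kristály et al. [7] showed that several identities used in the optimization literature force the manifold to be flat. Zhang, Zhang and Sra [8] and Hu et al. [9] analysed other Riemannian extragradient methods, with step sizes that depend on curvature.

In 2024, Bao, Ma, Ge and He [10] proposed two algorithms for (1.1). Their Theorems 3.4 and 3.6 assert convergence under assumptions (A1)–(A7) below. **These statements are false, so they cannot be proved as printed.** Apart from a misprint in one step-size rule, there are three obstacles.

1. The parameters $\delta_n$ and $\beta_n$ may approach the ends of their ranges.
2. Demicontractivity does not imply demiclosedness, contrary to [10, Lemma 2.17].
3. The parallel transport inequality in [10, Lemma 2.11] has the wrong direction.

Assumption (A8) removes the first two obstacles. With it, we prove both theorems on flat manifolds without further restriction. For Algorithm 1, these are exactly the manifolds on which the unrestricted statement is true. The same proof covers every other Hadamard manifold under a smallness condition, (A9).

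The proof has two parts. A one-step estimate shows that either extragradient step moves closer to $\Omega$. A compactness argument then shows that, away from the intended limit, the distance to it eventually drops by a fixed multiple of the viscosity weight at each step. This replaces the comparison-triangle computations, the two recursive inequalities and the sequence lemma of [10].

Several ingredients are borrowed. The one-step estimate adapts the calculations of Korpelevich [11] and Tseng [12], with curvature controlled by Hessian bounds as in [8, 9]. The choice of subsequence is in the spirit of [4, 5]. The comparison of a viscosity step with a fixed-anchor step goes back to Suzuki [13].

Section 2 collects the geometric facts, and Section 3 proves the convergence theorem. Section 4 applies it to convex minimization. Section 5 contains the counterexamples, which the proof does not use, and Section 6 concludes.

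# 2 Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold. We write $\log_x=\exp_x^{-1}$ and $[x,y]_t=\exp_x(t\log_xy)$. Parallel transport along the geodesic from $x$ to $y$ is denoted by $P_{y,x}$.

We use the following standard facts [14, 15]. Closed balls are compact and convex, and for $t\in[0,1]$,

$$d^2([x,y]_t,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y), \tag{2.1}$$

$$d([x,y]_t,[x',y']_t)\le(1-t)d(x,x')+t\,d(y,y'), \tag{2.2}$$

$$\|\log_xy-\log_xz\|\le d(y,z). \tag{2.3}$$

The metric projection $\pi_C$ onto a nonempty closed convex set $C$ is nonexpansive, and

$$d^2(x,z)\ge d^2(x,\pi_Cx)+d^2(\pi_Cx,z)\qquad(z\in C). \tag{2.4}$$

The function $\varphi_z(x)=\frac12d^2(x,z)$ is smooth in $(x,z)$, with $\operatorname{grad}\varphi_z(x)=-\log_xz$ and $\operatorname{Hess}\varphi_z\ge I$. For a closed ball $K$, put

$$\zeta(K)=\max_{x,z\in K}\|\operatorname{Hess}\varphi_z(x)\|\in[1,\infty).$$

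If $M$ is flat, then $\zeta(K)=1$, and we also allow $K=M$.

**Definition 2.1** *A vector field $A$ is pseudomonotone if $\langle A(x),\log_xy\rangle\ge0$ implies $\langle A(y),\log_yx\rangle\le0$. It is $L$-Lipschitz if $\|P_{y,x}A(x)-A(y)\|\le L\,d(x,y)$ for all $x,y$.*

**Definition 2.2** *A mapping $U:M\to M$ with a fixed point is $\lambda$-demicontractive if*

$$d^2(Ux,p)\le d^2(x,p)+\lambda d^2(x,Ux)\qquad(x\in M,\ p\in Fix(U)).$$

*It is demiclosed if $x_k\to x$ and $d(x_k,Ux_k)\to0$ imply $Ux=x$.*

For a $\lambda$-demicontractive $U$, $p\in Fix(U)$ and $\beta\in[0,1]$, inequality (2.1) gives

$$d^2([x,Ux]_\beta,p)\le d^2(x,p)-\beta(1-\lambda-\beta)\,d^2(x,Ux). \tag{2.5}$$

The next lemma is standard; compare [9, Section 9.2] and [16, Lemma A.1].

**Lemma 2.3** *Let $y,u,z\in M$ and $w=\log_yu$. There is a symmetric operator $H_z\ge I$ on $T_yM$ such that*

$$\log_yz-P_{y,u}\log_uz=H_zw. \tag{2.6}$$

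*If $y,u,z\in K$ and $\zeta=\zeta(K)$, then $H_z\le\zeta I$ and*

$$d^2(u,z)\le d^2(y,z)-2\langle w,\log_yz\rangle+\zeta\|w\|^2. \tag{2.7}$$

**Proof** Let $H_z$ be the average of $\operatorname{Hess}\varphi_z$ along $\gamma(t)=\exp_y(tw)$, $0\le t\le1$, transported to $y$. Integrating the covariant derivative of $\operatorname{grad}\varphi_z$ along $\gamma$ gives (2.6). Taylor's formula for $\varphi_z\circ\gamma$ gives (2.7). ∎

# 3 Main results

The assumptions of [10] are the following.

(A1) $M$ is a finite-dimensional Hadamard manifold.

(A2) $\Omega\ne\varnothing$.

(A3) $A$ and $B$ are pseudomonotone and $L$-Lipschitz.

(A4) $U$ is $\lambda$-demicontractive, with $\lambda\in(0,1)$.

(A5) $f:M\to M$ is a $\rho$-contraction, with $\rho\in[0,1)$.

(A6) $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\varepsilon_n=o(\alpha_n)$.

(A7) $\delta_n\in(0,1)$ and $\beta_n\in(a,1-\lambda)$, with $a>0$.

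The bound $\alpha_n\le1$ is tacit in [10], and can be arranged by starting at a later index. We add:

(A8) $U$ is demiclosed, $\liminf\delta_n(1-\delta_n)>0$, and $\limsup\beta_n<1-\lambda$.

---

**Algorithm 1** (subgradient extragradient form)

**Initialization.** Choose $\theta,\tau_1,\kappa_1>0$, $\mu\in(0,1)$ and $x_0,x_1\in M$.

**Step 1.** Put $\omega_n=\exp_{x_n}(-\theta_n\log_{x_n}x_{n-1})$, where $\theta_n=\min\{\theta,\varepsilon_n/d(x_n,x_{n-1})\}$.

**Step 2.** Put $y_n=\exp_{\omega_n}(-\tau_nA(\omega_n))$.

**Step 3.** Choose $u_n$ with $\log_{u_n}\omega_n=\tau_nP_{u_n,y_n}A(y_n)$.

**Step 4.** Put

$$\tau_{n+1}=\min\left\{\tau_n,\ \frac{\mu\,d(\omega_n,y_n)}{\|P_{y_n,\omega_n}A(\omega_n)-A(y_n)\|}\right\}.$$

**Step 5.** Obtain $z_n,v_n,\kappa_{n+1}$ from Steps 2–4, with $B,\kappa_n$ in place of $A,\tau_n$.

**Step 6.** Put $s_n=[u_n,v_n]_{\delta_n}$, $t_n=[s_n,Us_n]_{\beta_n}$ and $x_{n+1}=[t_n,f(x_n)]_{\alpha_n}$.

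A quotient with zero denominator is read as $+\infty$.

---

**Algorithm 2** (Tseng form)

Replace Step 3 by $u_n=\exp_{y_n}\big(\tau_n(P_{y_n,\omega_n}A(\omega_n)-A(y_n))\big)$, and likewise for $v_n$.

---

**Remark 3.1** These are the algorithms of [10]. Since $\log_x$ maps $M$ onto $T_xM$, a variational inequality over all of $M$ is an equation. Thus $VI(M,A)$ is the zero set of $A$. Likewise, the inequality defining $y_n$ in [10] says that

$$\log_{y_n}\omega_n-\tau_nP_{y_n,\omega_n}A(\omega_n)=0,$$

which is Step 2. This vector is also the normal of the half-space $T_n$ used there. Hence $T_n=M$, and the inequality defining $u_n$ is Step 3.

Step 3 has a solution by Brouwer's theorem, applied to $u\mapsto\exp_{\omega_n}(-\tau_nP_{\omega_n,u}P_{u,y_n}A(y_n))$ on the closed ball of radius $\tau_n\|A(y_n)\|$ about $\omega_n$. Any solution may be used.

The rule for $\kappa_{n+1}$ in [10, (3.7)] has $y_n$ where $z_n$ is intended. We have corrected this misprint.

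The definitions give at once

$$d(\omega_n,x_n)\le\varepsilon_n,\qquad \tau_n\ge\min\{\tau_1,\mu/L\},\qquad\kappa_n\ge\min\{\kappa_1,\mu/L\}. \tag{3.1}$$

**Lemma 3.2** *Let $A$ satisfy (A3), and let $y,u$ be obtained from $\omega$ by Steps 2–3 of either algorithm with step size $\tau$. Put*

$$r=d(\omega,y)=\tau\|A(\omega)\|,\qquad g=\tau\|P_{y,\omega}A(\omega)-A(y)\|.$$

1. *We have $d(y,u)\le g\le\tau Lr$.*
2. *Suppose that $A(p)=0$, that $\omega,y,u,p\in K$, and that $g\le\nu r$ for some $\nu>0$ with $c:=1-(2\zeta(K)-1)\nu>0$. Then*

$$d^2(u,p)\le d^2(\omega,p)-c\,r^2.$$

**Proof** In $T_yM$, put $e=\log_y\omega$, $b=\tau A(y)$ and $w=\log_yu$, and let $s=\|w\|$. Then $\|e\|=r$ and $\|e-b\|=g$. In Algorithm 1 we have $e-b=H_\omega w$ by (2.6), and in Algorithm 2 we have $e-b=w$. In both cases $s\le g$, which proves part 1.

For part 2, put $\xi=\log_yp$ and $\zeta=\zeta(K)$. We have $s\le\nu r$, and pseudomonotonicity gives $\langle b,\xi\rangle\le0$.

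In Algorithm 1, the vectors $\log_u\omega$ and $\log_up$ transport to $b$ and $\xi-H_pw$. Also $b+H_pw=e+(H_p-H_\omega)w$, with $\|H_p-H_\omega\|\le\zeta-1$. Hence (2.3) at $u$ gives

$$\begin{aligned}
d^2(\omega,p)-d^2(u,p)&\ge\|b\|^2-2\langle b,\xi-H_pw\rangle\\
&\ge\|b+H_pw\|^2-\|H_pw\|^2\\
&\ge(r-(\zeta-1)s)^2-\zeta^2s^2\\
&=(r+s)(r-(2\zeta-1)s)\ge c\,r^2.
\end{aligned}$$

In Algorithm 2, (2.3) at $y$ and (2.7) give

$$d^2(\omega,p)-d^2(u,p)\ge r^2-2\langle b,\xi\rangle-\zeta s^2\ge(1-\zeta\nu^2)r^2\ge c\,r^2.\qquad∎$$

**Lemma 3.3** *Under (A1)–(A8), the set $\Omega$ is closed and convex.*

**Proof** It is closed because $A,B$ are continuous and $U$ is demiclosed. Let $x$ lie on the segment joining $p,p'\in\Omega$. By the triangle inequality, no point is strictly closer than $x$ to both $p$ and $p'$. If $Ux\ne x$, then (2.5) produces such a point. If $A(x)\ne0$ or $B(x)\ne0$, so does Lemma 3.2, with $\omega=x$, a fixed large ball $K$, $\nu=\tau L$ and small $\tau$. Hence $x\in\Omega$. ∎

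The contraction $\pi_\Omega\circ f$ therefore has a unique fixed point $q$. Write $D(x)=d(x,q)$, and set

$$\ell=L\max\{\tau_1,\kappa_1\},\qquad\Lambda=1+\ell+\ell^2,\qquad m=\sup_n\frac{\varepsilon_n}{\alpha_n},$$

$$R=\max\left\{D(x_1),\ \frac{D(f(q))+m}{1-\rho}\right\}.$$

Our last assumption is:

(A9) Either $M$ is flat, or $4\zeta(K)^2\mu\ell\le1$, where $K$ is the closed ball of radius $2\Lambda^3R$ about $q$.

This ball does not depend on $\mu$, and it shrinks as $\ell$ decreases. So, with the other data fixed, (A9) holds for any $\tau_1,\kappa_1$ once $\mu$ is small enough. It also holds for any $\mu$ once $\tau_1,\kappa_1$ are small enough.

**Theorem 3.4** *Assume (A1)–(A9). Then every sequence $\{x_n\}$ generated by Algorithm 1 or Algorithm 2 converges to $q=\pi_\Omega(f(q))$.*

**Proof** If $M$ is flat, take $K=M$ and any $\nu\in(\mu,1)$. Otherwise take $K$ from (A9) and $\nu=1/(2\zeta(K))$. In both cases the constant $c$ of Lemma 3.2 is positive.

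***Claim 1.*** *The sequence $\{x_n\}$ is bounded, and for all large $n$,*

$$\begin{aligned}
D^2(t_n)\le{}&D^2(\omega_n)-c(1-\delta_n)\tau_n^2\|A(\omega_n)\|^2-c\,\delta_n\kappa_n^2\|B(\omega_n)\|^2\\
&-\beta_n(1-\lambda-\beta_n)\,d^2(s_n,Us_n).
\end{aligned} \tag{3.2}$$

Call $n$ *exceptional* if the condition $g\le\nu r$ of Lemma 3.2 fails at step $n$ for $A$ or for $B$. A failure for $A$ forces $L\tau_n>\nu$ and $\tau_{n+1}<(\mu/\nu)\tau_n$. In the flat case this can happen only finitely often. Otherwise it happens at most once, because it yields $L\tau_{n+1}<\mu\ell/\nu\le\nu$. The same holds for $B$.

Let $R_n=\Lambda^jR$, where $j$ counts the exceptional indices below $n$. We show by induction that $D(x_n)\le R_n$. This holds for $n=1$. If it holds for $n$, then

$$D(\omega_n)\le R_n+m\alpha_n\le2R_n.$$

Since $A(q)=B(q)=0$, both fields have norm at most $LD(\omega_n)$ at $\omega_n$. By Lemma 3.2(1) and (2.5), the points $y_n,z_n,u_n,v_n,s_n,t_n$ lie within $\Lambda D(\omega_n)$ of $q$, and hence in $K$.

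If $n$ is not exceptional, then Lemma 3.2(2), (2.1) and (2.5) give (3.2). In particular $D(t_n)\le D(\omega_n)$, so by (2.2),

$$D(x_{n+1})\le(1-\alpha_n)(R_n+m\alpha_n)+\alpha_n\big(\rho R_n+D(f(q))\big)\le R_n.$$

If $n$ is exceptional, the bound $D(t_n)\le\Lambda D(\omega_n)$ gives $D(x_{n+1})\le\Lambda R_n$ in the same way. This proves the claim.

***Claim 2.*** *If $x_n\to\bar x$ and $D(t_n)\to D(\bar x)$ along a subsequence, then $\bar x\in\Omega$ and $t_n\to\bar x$ along it.*

By (3.1), $\omega_n\to\bar x$, so the three subtracted terms in (3.2) tend to zero. Their coefficients stay away from zero by (3.1), (A7) and (A8). Thus $A(\bar x)=B(\bar x)=0$ and $d(s_n,Us_n)\to0$. Lemma 3.2(1) gives $u_n,v_n\to\bar x$, and hence $s_n,t_n\to\bar x$. Demiclosedness gives $U\bar x=\bar x$.

***Claim 3.*** *Let $\eta>0$ and $\gamma=(1-\rho)\eta/2$. For all large $n$,*

$$D(x_{n+1})\le\max\{\eta,\ D(x_n)-\gamma\alpha_n\}. \tag{3.3}$$

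Suppose that (3.3) fails along a subsequence. By Claim 1 we may assume that $x_n\to\bar x$ along it, and that

$$D(x_n)-\gamma\alpha_n<D(x_{n+1})\le D(t_n)+O(\alpha_n)\le D(x_n)+O(\alpha_n).$$

So $D(t_n)$ and $D(x_{n+1})$ both tend to $h:=D(\bar x)$, and $h\ge\eta$. By Claim 2, $t_n\to\bar x\in\Omega$.

Put $x_n'=[t_n,f(q)]_{\alpha_n}$. By (2.1),

$$D^2(x_n')\le D^2(t_n)+\alpha_n\Big[D^2(f(q))-D^2(t_n)-(1-\alpha_n)d^2(t_n,f(q))\Big].$$

Since $q=\pi_\Omega(f(q))$, inequality (2.4) shows that the limit of the bracket is at most $-2h^2$. Taking square roots, we get $D(x_n')\le D(t_n)-h\alpha_n+o(\alpha_n)$.

Moreover, $d(x_{n+1},x_n')\le\rho\alpha_nD(x_n)$ by (2.2), and $D(t_n)\le D(x_n)+\varepsilon_n$. Therefore

$$D(x_{n+1})\le D(x_n)-(1-\rho)h\alpha_n+o(\alpha_n).$$

As $(1-\rho)h\ge2\gamma$, this contradicts the failure of (3.3), and the claim follows.

Finally, since $\sum\alpha_n=\infty$, inequality (3.3) forces $D(x_n)$ to enter $[0,\eta]$ and stay there. As $\eta$ was arbitrary, $x_n\to q$. ∎

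# 4 Application

Let $F:M\to\mathbb R$ be a geodesically convex $C^2$ function with bounded Hessian, and let $S(F)$ be its set of minimizers.

**Theorem 4.1** *Take $A=B=\operatorname{grad}F$. Assume that $\Omega=Fix(U)\cap S(F)$ is nonempty and that (A1) and (A4)–(A9) hold. Then both algorithms converge to $q=\pi_\Omega(f(q))$.*

**Proof** The field $\operatorname{grad}F$ is monotone and Lipschitz, and its zero set is $S(F)$. Apply Theorem 3.4. ∎

# 5 Examples

We first show that no part of (A8) can be omitted, even in Euclidean space.

**Example 5.1** Take $\alpha_n=1/(n+5)$ and $\varepsilon_n=\alpha_n^2$. Unless stated otherwise, let $\lambda=1/4$ and $\beta_n=\delta_n=1/2$. In each case below, (A1)–(A7) hold, only one part of (A8) fails, and $\Omega=\{0\}$. The two algorithms coincide, and $x_n\not\to0$.

*(a) Demiclosedness.* On $\mathbb R$, let $A=B=0$, $f\equiv2$ and $x_0=x_1=2$. Put $Ux=1$ for $x>1$, and $Ux=0$ otherwise. If $x_n\ge1+\alpha_n$, then $\omega_n,t_n>1$, so $x_{n+1}>1+\alpha_{n+1}$. Thus $x_n>1$ for all $n$.

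*(b) The bound on $\delta_n$.* On $\mathbb R$, let $A=0$, $B(x)=x$, $U=I$ and $f\equiv2$. Take $\kappa_1=\mu=1/2$, $\delta_n=4/(n+4)$ and $x_0=x_1=1$. By induction, $v_n=3/4$, $t_n=(n+3)/(n+4)$ and $x_{n+1}=1$.

*(c) The bound on $\beta_n$.* On $\mathbb R^2$, let $A=B=0$, $f\equiv(1,1)$ and $x_0=x_1=(1,1)$. Put $Tx=(0,\|x\|)$ if the first coordinate of $x$ is at least the second, and $Tx=(\|x\|,0)$ otherwise. Then $\|Tx\|=\|x\|$ and $\|Tx-x\|\ge\|x\|/\sqrt2$. So $U=2T-I$ is demiclosed and $\frac12$-demicontractive.

Take $\lambda=1/2$ and $\beta_n=(1-\alpha_n)/2$, so that $t_n=\alpha_n\omega_n+(1-\alpha_n)T\omega_n$. The coordinate in the direction of $T\omega_n$ gives

$$\|x_{n+1}\|\ge(1-3\alpha_n)(\|x_n\|-\alpha_n^2)+\alpha_n.$$

By induction, $\|x_n\|\ge1/4$ for all $n$.

We now turn to (A9). A single step that moves away from a zero of $A$ is enough to build a counterexample.

**Lemma 5.2** *Let $A$ satisfy (A3), with $A(p)=0$. Suppose that Steps 2–3 of one of the algorithms, with $\tau=1$, take $\omega$ to $y,u$, and that for some $\mu\in(0,1)$,*

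$$\|P_{y,\omega}A(\omega)-A(y)\|\le\mu\,d(\omega,y),\qquad d(u,p)>d(\omega,p).$$

*Then there are data satisfying (A1)–(A8), with this $\mu$, for which that algorithm has the constant run $x_n=\omega\notin\Omega$.*

**Proof** Extend the geodesic from $u$ through $\omega$ slightly, to a point $\omega'$ with $d(\omega',p)<d(u,p)$. Write $\omega=[u,\omega']_\beta$, where $\beta\in(0,1)$. The mapping

$$Ux=[p,\omega']_{\min\{1,\ d(x,p)/d(u,p)\}}$$

is a contraction with $Up=p$ and $Uu=\omega'$.

Take $B=A$, $f\equiv\omega$, $x_0=x_1=\omega$, $\tau_1=\kappa_1=1$, $\delta_n=1/2$, $\beta_n=\beta$ and $\lambda=(1-\beta)/2$. The step sizes stay equal to $1$, and $u_n=v_n=u$ gives $t_n=x_{n+1}=\omega$. Here $\Omega=\{p\}$. Finally $\omega\ne p$, since otherwise $u=p$ by Lemma 3.2(1). ∎

**Example 5.3** *There is a Hadamard surface on which, for every $\mu\in(0,1)$, both algorithms can fail under (A1)–(A8).*

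Let $\phi$ be smooth and convex with bounded derivative, with $\phi=1$ on $[0,\infty)$ and $\phi>1$ on $(-\infty,0)$. The metric $dx^2+\phi(x)^2dt^2$ on $\mathbb R^2$ is complete and has curvature $-\phi''/\phi\le0$. The function $x^2/2$ has Hessian $dx^2+x\phi\phi'\,dt^2\ge0$, so its gradient $x\partial_x$ is monotone.

Choose a smooth function $\psi$ with the sign of $x$, with $\psi,\psi'$ bounded, and with

$$\psi(\mu/2)=1+\mu,\qquad\psi(1+\mu/2)=1.$$

The field $A=\psi(x)\partial_x$ is pointwise a positive multiple of $x\partial_x$, so it is pseudomonotone. Its covariant derivative is symmetric with bounded eigenvalues $\psi'$ and $\psi\phi'/\phi$, so it is Lipschitz.

With $\tau=1$, both algorithms take $\omega=(1+\mu/2,0)$ to $y=(\mu/2,0)$ and $u=(-\mu/2,0)$. The first inequality of Lemma 5.2 holds with equality.

Let $p=(0,T)$. The half-plane $x\ge0$ is Euclidean, so $d(\omega,p)\le\sqrt{T^2+4}$. The function $t+\int_0^x\sqrt{1-\phi^{-2}}$ has a gradient of length one, so

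$$d(u,p)\ge T+\int_{-\mu/2}^0\sqrt{1-\phi^{-2}}.$$

For large $T$ this exceeds $d(\omega,p)$, and Lemma 5.2 applies.

For Algorithm 1, any nonzero curvature is enough, including constant negative curvature.

**Proposition 5.4** *On every non-flat Hadamard manifold there are data satisfying (A1)–(A8) for which Algorithm 1 has a constant run outside $\Omega$.*

**Proof** We construct the points and then the field required by Lemma 5.2.

*The points.* Choose $y$ and orthonormal $E_1,E_2\in T_yM$ with sectional curvature $\langle\mathcal R(E_1,E_2)E_2,E_1\rangle=-k<0$. For $v,w\in T_yM$ of size $O(t)$, Pennec's expansion [17, Theorem 3] states that

$$P_{y,\exp_yw}\log_{\exp_yw}(\exp_yv)=v-w+\tfrac16\mathcal R(v,w)(w-2v)+O(t^4).$$

Taking squared norms gives

$$d^2(\exp_yv,\exp_yw)=\|v-w\|^2-\tfrac13\langle\mathcal R(v,w)w,v\rangle+O(t^5).$$

Put $\eta=kt^2/30$ and

$$e=tE_1,\qquad w=t(1-11\eta)E_2,\qquad\xi=\tfrac9{10}t\big((1+3\eta)E_1+E_2\big).$$

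Let $\omega,u,p,o$ be the images of $e,w,\xi,-9e$ under $\exp_y$, and let $b=P_{y,u}\log_u\omega$. Then

$$b=t(1-5\eta)E_1-t(1-\eta)E_2+N+O(t^4),$$

where $N=O(t^3)$ is orthogonal to $E_1$ and $E_2$. Consequently,

$$\|e-b\|=t(1-\eta)+O(t^4),\qquad\langle b,\xi\rangle=-\tfrac9{10}\eta t^2+O(t^5),$$

$$d^2(u,p)-d^2(\omega,p)=\tfrac{16}5\eta t^2+O(t^5).$$

In the last formula the two curvature terms cancel to this order. We also have $d(o,\omega)=10t$, $d(o,y)=9t$ and $d^2(o,p)=98.82\,t^2+O(t^4)$.

Fix $t>0$ so small that

$$\mu:=\|e-b\|/t\in(0,1),\qquad\langle b,\xi\rangle<0,\qquad d(u,p)>d(\omega,p),\qquad d(o,p)<d(o,\omega).$$

*The field.* It remains to find $A$ satisfying (A3) with $A(p)=0$, $A(y)=b$ and $A(\omega)=-\log_\omega y$. For a nonempty closed convex set $C$, the field $G_C(x)=-\log_x\pi_C(x)$ is locally Lipschitz. It is monotone, being the gradient of the convex function $\frac12d^2(\cdot,C)$.

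Let $C$ be the segment joining $p$ to $y'=\exp_y(-\sigma b)$. For small $\sigma>0$, the angle at $y'$ between $y$ and $p$ is obtuse, because $\langle b,\xi\rangle<0$. Hence $\pi_C(y)=y'$ and $G_C(y)=\sigma b$.

For small $\epsilon>0$, put $V=\log_\omega o+\epsilon G_C(\omega)$. The point $\exp_\omega V$ is close to $o$, so some closed ball $C'$ about it contains $y$ and $p$ but not $\omega$. Then $G_{C'}(\omega)=-c'V$ for some $c'>0$. The monotone field $G=\epsilon G_C+G_{C'}/c'$ satisfies

$$G(p)=0,\qquad G(y)=\epsilon\sigma b,\qquad G(\omega)=-10\log_\omega y.$$

Take a smooth, locally finite partition of unity $\{\chi_j\}$ with compact supports. Each $\chi_jG$ is Lipschitz. Hence $\chi G$ is Lipschitz for $\chi=\sum c_j\chi_j$, provided the constants $c_j>0$ decrease fast enough. Modify $\chi$ on a compact set, keeping it smooth and positive, so that $\chi(y)=1/(\epsilon\sigma)$ and $\chi(\omega)=1/10$. Then $A=\chi G$ is pseudomonotone and Lipschitz, and has the required values. ∎

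# 6 Conclusion

Under (A1)–(A9), convergence of both algorithms follows from one descent estimate and one compactness argument. Neither (A9) nor any part of (A8) can be omitted. Under (A1)–(A8) alone, the convergence theorem for Algorithm 1 holds on $M$ if and only if $M$ is flat. We do not claim that the bound in (A9) is optimal, and we have not classified the manifolds on which Algorithm 2 converges without it.
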